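\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Membership Inference in Databases with Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary knows the features of $n$ users and receives a shuffled database of correlated Gaussian records. We determine when it can tell whether the record of a given user is present, for every covariance and in every dimension. Let $I$ be the mutual information between the two records of a user, and let $I_1\ge I_2$ be the contributions of the two strongest canonical features. The transition from complete privacy to complete disclosure occurs where $\max\{I,\,2I_1,\,I_1+I_2+\log(1+I_2)\}$ crosses $\log n$. When the information is spread over many features we also find the optimal advantage throughout the transition. The same threshold decides whether the errors of posterior alignment form cycles of linear length.
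\end{abstract}

\section{Introduction}

Suppose that two sources hold correlated Gaussian measurements on the same $n$ users. The first database carries names and is known to an adversary. The second is published with the names removed and the records shuffled. Dai, Cullina and Kiyavash \cite{dck}, following work on finite alphabets \cite{cmk}, asked when the adversary can put the names back. In high dimension the answer depends on the mutual information $I$ between the two records of one user. Exact alignment becomes possible near $I=2\log n$, and alignment of most users near $I=\log n$.

Converse results for alignment are sought as guarantees of anonymity, but the failure of alignment is a weak guarantee. An adversary may be unable to point to the record of a user and still be certain that it is there. If the published database is a list of patients, this is already a disclosure \cite{homer}. The adversary is well placed to run such a membership test, since it knows the features of all the other users and can try to subtract their contribution. It is the adversary that differential privacy \cite{dmns} was designed to resist.

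In this paper we determine when shuffling defeats this adversary, for every covariance and every dimension. If no one or two features dominate, the threshold is $I=\log n$. Below it the published database reveals essentially nothing about a typical user, even to someone who knows everyone else. If one or two features dominate, mutual information is not the right measure, and membership can be exposed when $I$ is as small as about $\frac12\log n$.

The alignment thresholds of \cite{dck} have been refined and extended in \cite{dck23,knw,wwxy}, and the posterior in low dimension is studied in \cite{fwy}. Yarandi and Ganassali \cite{yg} and Wee et al.\ \cite{wyfm} show that, in high dimension with equal correlations, no estimator matches a positive fraction of the users below $I=\log n$. Our converse implies this conclusion. Testing whether two entire databases are independent is a different problem with a much lower threshold \cite{jwx}. If the adversary ignores the other users, membership testing is a question of channel resolvability \cite{hv}, with threshold $\log n$. The difficulty here is that it does not ignore them. Bounds on privacy amplification by shuffling \cite{bbgn,fmt,tl} allow for this, but they concern worst-case databases. Han and Niles-Weed \cite[Theorem 1.6]{hnw} bound the effect of changing one component of a shuffled sample by $O(n^{-1/2})$. Their constant is exponential in a $\chi^2$ capacity, so the bound does not reach the regime where $I$ is of order $\log n$.

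The closest earlier results concern point processes. Deleting a point from a Gaussian perturbation of the lattice $\mathbb{Z}^d$ can be detected when $d\le2$ \cite{hs}. Peres and Sly \cite{ps} showed that it cannot be detected with certainty when $d\ge3$ and the noise is large. We borrow the linear statistics of \cite{hs}, and from \cite{ps} the idea of shifting points along an unpredictable path \cite{bpp,hm}. Two new steps are needed. First, the loss of a constant factor per feature would destroy the threshold, so our path has to use the information of the features almost without waste. Second, path arguments lose a logarithmic factor in two dimensions, as in \cite{achz}. We remove that loss by combining many short paths through a dual problem of phase estimation.

\section{Model}

\paragraph{Notation}
Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\gamma$ is the standard Gaussian measure in the relevant dimension. We write $\TV$ for total variation distance. All parameters may depend on $n$, and limits are taken as $n\to\infty$. In proving a limit we pass to subsequences without comment.

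\subsection{General problem formulation}

User $i\in[n]$ has a feature vector $X_i$ and a record $Y_i$. The pairs $(X_i,Y_i)$ are independent, with a known nondegenerate Gaussian law $P$. The adversary sees $\bA=(X_1,\dots,X_n)$ and a list $\bB$ of $n$ records in uniformly random order. There are two hypotheses:
\[
\cH_1:\ \bB\text{ consists of }Y_1,Y_2,\dots,Y_n,\qquad
\cH_0:\ \bB\text{ consists of }Y',Y_2,\dots,Y_n.
\]
Here $Y'$ is the record of an independent individual from the same population. Hypothesis $\cH_1$ is the alignment model of \cite{dck}.

Let $\Delta=\Delta_n$ be the total variation distance between the two laws of $(\bA,\bB)$. The best test has sum of error probabilities $1-\Delta$. If $\Delta\to0$, then $X_1$ is asymptotically independent of $(X_2,\dots,X_n,\bB)$ under $\cH_1$, so nothing about the features of user $1$ can be inferred from the rest of the data. This is an average-case form of differential privacy.

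\paragraph{Canonical form of covariance}
By \cite[Appendix A]{dck} we may assume that both marginals of $P$ are $\gamma$ and that the coordinate pairs are independent, with correlations $1>\rho_1\ge\dots\ge\rho_d\ge0$. We add uncorrelated features if necessary so that there are at least three. Put $s_j=(1-\rho_j^2)^{1/2}$ and $L_j=1/s_j$. A coordinate pair with correlation $\rho$ has density
\begin{equation}\label{eq:density}
\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(x-y)^2}{4(1-\rho)}-\frac{(x+y)^2}{4(1+\rho)}\Big).
\end{equation}
In particular $P$ is symmetric in its two arguments.

\subsection{Correlation measures}

Let $I_j=\log L_j$, $I=\sum_jI_j$ and $\sigma^2=\sum_j\rho_j^2$, so that $\sigma^2\le2I$. The likelihood ratio $K=dP/d(\gamma\otimes\gamma)$ satisfies
\begin{equation}\label{eq:llr}
\log K(x,y)=I+\tfrac12\sum_j(y_j^2-\xi_j^2),\qquad \xi_j=(y_j-\rho_jx_j)/s_j .
\end{equation}
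Under $P$, the term $(y_j^2-\xi_j^2)/2$ is distributed as $\rho_j$ times a product of two independent standard normals. Hence $\log K$ has mean $I$ and variance $\sigma^2$, and it is asymptotically normal if $\sigma\to\infty$. Our threshold is expressed through
\[
J=\max\big\{I,\ 2I_1,\ I_1+I_2+\log(1+I_2)\big\}.
\]

\section{Results}

\paragraph{Membership testing}
The first two theorems make no assumption on the dimension or on the correlations.

\begin{theorem}\label{thm:ach}
\textbf{\upshape(Achievability)} If $J\ge\log n+\omega(1+\sigma)$, then $\Delta=1-o(1)$. This is attained by a test that runs in $O(nd)$ time in canonical coordinates.
\end{theorem}

\begin{theorem}\label{thm:con}
\textbf{\upshape(Converse)} If $J\le\log n-\omega(1+\sigma)$, then $\Delta=o(1)$.
\end{theorem}

For $d$ equally correlated features, the transition is therefore located as follows:
\begin{align*}
&\bullet\ d=1: && I=\tfrac12\log n+O(1),\\
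&\bullet\ d=2: && I=\log n-\log\log n+O(1),\\
&\bullet\ d\ge3: && I=\log n+O(1+\sigma).
\end{align*}
For fixed $d\ge3$, noise $s_1=\omega(n^{-1/d})$ hides a user completely. It only has to be large compared with the spacing between users. For $d=1$ the spacing is $1/n$, but the noise has to exceed $n^{-1/2}$.

When $\sigma$ grows we obtain the shape of the transition.

\begin{theorem}\label{thm:window}
\textbf{\upshape(Optimal advantage)} If $\sigma\to\infty$ and $I_1\le(\frac12-\Omega(1))\log n$, then
\[
\Delta=\Phi\Big(\frac{I-\log n}{\sigma}\Big)+o(1).
\]
This is attained by a test that does not look at $X_2,\dots,X_n$.
\end{theorem}

In this regime, knowing all the other users is asymptotically worthless. In the remaining regimes we do not determine the value of $\Delta$ inside the window $J=\log n+O(1+\sigma)$.

\paragraph{Alignment errors}
Under $\cH_1$ let $M$ be the true matching from users to records, and let $M'$ be a sample from its posterior. Let $\chi_n$ be the probability that users $1$ and $2$ lie on the same cycle of the error permutation $M^{-1}M'$. For a uniformly random guess this probability would be $1/2$.

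\begin{theorem}\label{thm:cycles}
Under the hypothesis of Theorem \ref{thm:con}, every estimator matches $o(n)$ users correctly in expectation, and $\chi_n\to1/2$. Under the hypothesis of Theorem \ref{thm:ach}, $\chi_n\to0$.
\end{theorem}

So the longest error cycle has expected length at least $(\frac12-o(1))n$ below the membership threshold, and has length $o(n)$ with high probability above it.

\section{Membership testing}

\subsection{Achievability analysis}\label{sec:ach}

We use two tests. The first is the threshold test of \cite{dck}, applied to one user. The second compares the number of records near $X_1$ with the number of other users near $X_1$. The only property of $Y'$ used in this subsection is that it has law $\gamma$ and is independent of $X_1$.

\begin{lemma}\label{lem:threshold}
For every $t$, we have $\Delta\ge P(\log K\ge t)-ne^{-t}$.
\end{lemma}
\begin{proof}
Accept $\cH_1$ if some record $y$ has $\log K(X_1,y)\ge t$. Under $\cH_0$ we have $\E K(X_1,y)=1$ for each record, so Markov's inequality bounds the probability of acceptance by $ne^{-t}$.
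\end{proof}

\begin{lemma}\label{lem:difference}
If $n=o(L_1^2)$ or $n=o(L_1L_2(1+I_2))$, then $\Delta\to1$.
\end{lemma}
\begin{proof}
For a bounded Lipschitz function $f$ and $(X,Y)\sim P$, the Hermite expansion gives
\[
\E(f(X)-f(Y))^2=2\sum_\alpha(1-\rho^\alpha)\hat f_\alpha^2\le2\sum_js_j^2\,\E(\partial_jf(X))^2,
\]
because $1-\rho^\alpha\le\sum_j\alpha_js_j^2$. We let $f$ depend on $X_1$, and accept $\cH_1$ if
\[
\sum_{y\in\bB}f(y)-\sum_{i\ge2}f(X_i)\ge\tfrac12 .
\]
Given $X_1$, the users $i\ge2$ contribute independent centered terms. It suffices that their total variance vanish, and that $f(Y_1)\to1$ and $f(Y')\to0$ in probability. Write $z=y-X_1$.

If $ns_1^2\to0$, take $f(y)=(1-|z_1|/\eta)_+$ with $\eta=(ns_1^2)^{1/4}$. The variance is at most $2\eta^2$, and $s_1\ll\eta\ll1$ gives the other two conditions.

In the second case we may assume $I_2\to\infty$, since otherwise the first case applies. Let $\|z\|^2=L_1^2z_1^2+L_2^2z_2^2$. Take $f=1$ for $\|z\|\le L_2^{1/4}$, $f=0$ for $\|z\|\ge L_2^{1/2}$, and $f$ linear in $\log\|z\|$ in between. The planar Gaussian density is at most $1/(2\pi)$, so the variance is at most $8ns_1s_2/I_2\to0$. Finally, $\|Y_1-X_1\|$ is bounded in probability, while $\|Y'-X_1\|$ is of order at least $L_2$.
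\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
If $J=I$, use Lemma \ref{lem:threshold} with $t=(I+\log n)/2$ and Chebyshev's inequality. Otherwise use Lemma \ref{lem:difference}.
\end{proof}

\subsection{Converse analysis}\label{sec:path}

Consider a sequence $x,z_0,z_1,\dots,z_N$ with $N$ even. Let $x$ be the feature vector of user $1$, let $z_1,z_3,\dots$ be the features of other users, and let $z_0,z_2,\dots$ be records. These data have two readings. In the first, each user owns the next record in the sequence, as under $\cH_1$. In the second, each user other than user $1$ owns the previous record, and $z_N$ belongs to an outsider, as under $\cH_0$. We construct a random sequence that cannot be noticed among the remaining users in either reading.

Lemma \ref{lem:hide} gives a criterion for a planted tuple to go unnoticed. Lemmas \ref{lem:lead} and \ref{lem:bulk} construct the sequence for the three strongest features and for the others. Lemma \ref{lem:main} combines them into a converse that is sharp unless two features dominate.

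\begin{lemma}\label{lem:hide}
Let $\mu$ be a probability measure. Let $Q$ be a measure of mass $\alpha\le1$ that has a density $q$ with respect to $\mu^{\otimes m}$ and is supported on $S_1\times\dots\times S_m$, where the $S_i$ are disjoint. For $T\subseteq[m]$ let $q_T$ be the density of its marginal on $T$. For $n'\ge2m$, form a measure $Q^*$ on $n'$-tuples by placing the $m$ entries in uniformly random distinct positions and filling the other positions with independent draws from $\mu$. Then
\[
\|Q^*-\alpha\mu^{\otimes n'}\|_1^2\le\sum_{\emptyset\ne T\subseteq[m]}(2/n')^{|T|}\sup q_T .
\]
\end{lemma}
\begin{proof}
The density of $Q^*$ is the average of $q(w_{\pi(1)},\dots,w_{\pi(m)})$ over injections $\pi$, and its mean is $\alpha$. Expand its second moment over pairs $\pi,\pi'$. A term vanishes if $\pi(i)=\pi'(j)$ for some $i\ne j$. Otherwise let $T$ be the set where $\pi$ and $\pi'$ agree. The term equals $\alpha^2$ if $T$ is empty, and $\int q_T^2\le\sup q_T$ if not. Two random injections agree on $T$ with probability at most $(2/n')^{|T|}$. So the right-hand side bounds the variance of the density.
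\end{proof}

\begin{definition}
A \emph{path} of even length $N$ consists of random boundary data $\Omega$ that determine vectors $x,z_0,z_N$, an event $\cE$ determined by $\Omega$, and random vectors $z_1,\dots,z_{N-1}$ defined on $\cE$. We require that $(x,z_0)\sim P$ and $(x,z_N)\sim\gamma\otimes\gamma$. The path comes with two parts $\Omega_1,\Omega_0$ of $\Omega$, which determine $(x,z_0)$ and $(x,z_N)$ respectively.

Write $w_k=(z_k,z_{k+1})$. Let $e\in\{0,1\}$, and let $T=\{k_1<\dots<k_t\}$ be a nonempty set of indices in $[0,N)$ that are congruent to $e$ modulo $2$. Put
\[
k_0=-1,\qquad r_i=\min\{k_i-k_{i-1},\,N-k_i\}.
\]
The path has \emph{profile} $h$ if, for all such $e$ and $T$, the measure $\Pr[\cE,\ (w_k)_{k\in T}\in\cdot\mid\Omega_e]$ has density at most $\prod_ih(r_i)$ with respect to $P^{\otimes t}$.
\end{definition}

Independent paths for disjoint groups of features combine into one path, whose profile is the product of their profiles.

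In the rest of this subsection we assume that $\sigma\to\infty$ and $I\le\log n+O(\sigma)$. We write $a\lesssim b$ for $a\le e^{o(\sigma)}b$. Let $\beta=\log\sigma$, and let $\tau$, $D$ and $N$ be the smallest powers of two that are at least $\sigma^7$, $\sigma^{10}L_3$ and $\sigma^{11}L_1$ respectively.

\begin{lemma}\label{lem:lead}
Each feature $j\le3$ has a path of length $N$ with profile $e^{o(\sigma)}h_j$, where
\[
h_1(r)=L_1,\qquad h_j(r)=1+L_j\min\Big\{r^{-3/4},\frac{1+I_j}{r}\Big\}\ind{r\le2L_j}\quad(j=2,3),
\]
and with $\Pr[\cE\mid x]\to1$ uniformly in $|x|\le\beta$. For $j=1$ there are numbers $c_k$, determined by each of $\Omega_0$ and $\Omega_1$, such that $|z_k-c_k|\le\beta s_1$ and $|c_k-c_{k'}|\ge\rho_1|k-k'|/(\beta N)$ on $\cE$.
\end{lemma}
\begin{proof}
We drop the index $j$. The boundary data are independent standard normals $x,b,\xi_0,\xi_N$. The part $\Omega_1$ omits $\xi_N$, and $\Omega_0$ omits $\xi_0$. Let $\cE$ be the event that all four lie in $[-\beta,\beta]$ and $|x-b|\ge1/\beta$. Put $z_k=c_k+s\xi_k$, where $c_0=\rho x$, $c_N=\rho b$, and $\xi_1,\dots,\xi_{N-1}$ are independent and uniform on $[-1,1]$.

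For $j=1$ define $c_k$ by linear interpolation. For $j=2,3$ add to the linear interpolation one independent function for each level $0\le l\le l_*=\lfloor\log_2L\rfloor$, in the spirit of \cite{hm}. This function vanishes at $0$ and $N$, takes independent uniform values in $[-A_l,A_l]$ at the other multiples of $2^l$, and is linear in between. Here
\[
A_l=s\,2^l\Big(2^{-l/4}+\frac1{1+l_*}+\ind{l=l_*}\Big).
\]

We have $\sum_lA_l=O(1)$ and $\sum_l2^{-l}A_l=O(s)$. So on $\cE$ we have $|c_k|=O(\beta)$ and $|c_{k+1}-c_k|=O(s)$. By \eqref{eq:density}, the density of $P$ is at least $e^{-O(\beta^2)}/s$ at every possible value of $w_k$. The pairs $w_k$ with $k\in T$ involve disjoint sets of variables $\xi$, none of which belongs to $\Omega_e$. Given $(c_k)$, their joint density with respect to $P^{\otimes t}$ is therefore at most
\[
\prod_{k\in T}e^{O(\beta^2)}L\,\ind{|z_k-c_k|\le\beta s}.
\]
This settles $j=1$.

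For $j=2,3$ we integrate over the $c_{k_i}$ one at a time. If $r_i=1$, bound the indicator by $1$. Otherwise take the largest $l\le l_*$ with $2^{l+1}\le r_i$. A multiple of $2^l$ nearest to $k_i$ is neither $0$ nor $N$. The level-$l$ value there enters $c_{k_i}$ with coefficient at least $1/2$, and does not enter $c_{k_1},\dots,c_{k_{i-1}}$. So the $i$-th indicator has conditional expectation at most $2\beta s/A_l$, and the $i$-th factor contributes $\lesssim1/A_l=O(h_j(r_i))$.
\end{proof}

The remaining features may be numerous, and they require a different construction. It is given in Appendix \ref{app:bulk}.

\begin{lemma}\label{lem:bulk}
Fix $\varepsilon\in(0,1)$ and let $H=ne^{-\varepsilon\sigma}/(L_1L_2L_3)$. Then $H\ge1$ for large $n$, and the features $j\ge4$ have a path of length $N$ with
\[
\Pr[\cE^c]\le\Phi\Big(\frac{I-\log n}{\sigma}+\varepsilon\Big)+o(1).
\]
Its profile is $e^{o(\sigma)}H$ for $r\le2D$ and $e^{o(\sigma)}$ for $r>2D$.
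\end{lemma}

\begin{lemma}\label{lem:main}
Suppose that $\sigma\to\infty$, $I\le\log n+O(\sigma)$ and
\[
\max\{L_1^2,\ L_1L_2(1+I_2)^2\}\le ne^{-\sigma}.
\]
Then $\Delta\le\Phi((I-\log n)/\sigma)+o(1)$. The same bound holds conditionally on the first two coordinates of $X_1$, uniformly over values in $[-\beta,\beta]^2$.
\end{lemma}
\begin{proof}
Combine the paths of Lemmas \ref{lem:lead} and \ref{lem:bulk}. Fix $e\in\{0,1\}$ and condition on $\Omega_e$. We apply Lemma \ref{lem:hide}, with $n'=n-1\ge N$, to the $N/2$ pairs $w_k$ with $k\equiv e$.

To obtain disjoint supports, let $\mu$ be the product of $P$ with a uniform label modulo $\Gamma=\lceil4\beta^2Ns_1\rceil+1$, and give the $i$-th pair the label $i$. If $\rho_1\ge1/2$, two pairs with the same label have $|c_k-c_{k'}|>2\beta s_1$, so their first coordinates lie in disjoint intervals. If $\rho_1<1/2$, then $\Gamma>N$ and no label is repeated. The labels multiply the profile by $\Gamma=\sigma^{O(1)}$. Call the resulting profile $h$.

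Since $D\lesssim L_3$ and $N\lesssim L_1$, the definition of $h_2$ and $h_3$ gives
\[
\sum_{r\le2D}h_2(r)h_3(r)\lesssim L_2L_3,\qquad
\sum_{r\le N}h_2(r)h_3(r)\lesssim L_1+L_2(1+I_2)^2+L_2L_3 .
\]
Consequently
\[
\sum_{r\le N}h(r)\lesssim L_1^2+L_1L_2(1+I_2)^2+L_1L_2L_3H\le3ne^{-\varepsilon\sigma}.
\]
Given $k_{i-1}$, at most two choices of $k_i$ produce the same $r_i$. So the bound in Lemma \ref{lem:hide} is at most
\[
\sum_{t\ge1}\Big(\frac4{n-1}\sum_{r\le N}h(r)\Big)^t=o(1).
\]

On $\cE$ we now build a pair of databases. User $1$ has features $x$. Uniformly chosen distinct other users have features $z_1,z_3,\dots,z_{N-1}$, and the records $z_0,z_2,\dots,z_N$ are put into $\bB$. Each remaining user receives an independent pair from $P$. This defines a measure of mass $\Pr[\cE]$ on $(\bA,\bB)$.

In the first reading, the pairs of users $2,\dots,n$ have conditional measure within $o(1)$ of $\Pr[\cE\mid\Omega_1]P^{\otimes(n-1)}$, given $\Omega_1$. Since $(x,z_0)\sim P$, our measure is within $o(1)$ of a measure dominated by the law under $\cH_1$. The second reading gives the same conclusion for $\cH_0$, by the symmetry of $P$ and because $(x,z_N)\sim\gamma\otimes\gamma$. Hence $\Delta\le\Pr[\cE^c]+o(1)$, and we let $\varepsilon\to0$. Each $\Omega_e$ determines $x$, so the argument is unchanged if we fix its first two coordinates in $[-\beta,\beta]^2$.
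\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
The lower bound follows from Lemma \ref{lem:threshold} with $t=\log n+\sqrt\sigma$ and the asymptotic normality of $\log K$. For the upper bound we may assume $I\le\log n+O(\sigma)$. Then $\sigma=O(\sqrt{\log n})$, and Lemma \ref{lem:main} applies.
\end{proof}

\subsection{Converse analysis for two dominant features}

Lemma \ref{lem:main} has the factor $(1+I_2)^2$ where Theorem \ref{thm:con} needs $1+I_2$. To close this gap we divide the users into many small populations, each of which hides a few extra records by Lemma \ref{lem:main}. The adversary then learns little more than the number of extra records in each population. Lemma \ref{lem:network}, proved in Appendix \ref{app:network}, shows that these numbers do not help.

\begin{definition}
A \emph{network} has a block of $\ell$ nodes at each vertex of a $g_1\times g_2$ grid, where $g_1,g_2\ge2$. Any two adjacent blocks are joined by $2\nu$ independent uniform perfect matchings. Each node fails independently with probability $o(1)$. Given the multigraph on the surviving nodes, let $S$ be the in-degree vector of a uniformly random orientation of its edges, and let $\delta_a$ be the indicator vector of node $a$.
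\end{definition}

\begin{lemma}\label{lem:network}
Let $\nu$ be a sufficiently large constant, and suppose that $\ell=\omega(g_1/g_2+g_2/g_1+\log(g_1g_2))$. Then, uniformly over nodes $a$ and $b$,
\[
\E\big[\ind{a,b\text{ survive}}\,\TV(S+\delta_a,S+\delta_b)\big]\le C\nu^{-1/2}+o(1).
\]
Here $C$ is an absolute constant, and the distance is conditional on the surviving multigraph.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Adding features cannot decrease $\Delta$. If $\sigma$ is bounded, add $t$ features of correlation $1/2$, where $t\to\infty$ and $t=o(\log n-J)$. The hypothesis is preserved, so we may assume $\sigma\to\infty$. Put
\[
m=\frac n{L_1L_2},\qquad R=\frac{L_1}{L_2}+I_2,\qquad V=e^{I-I_1-I_2}.
\]
If $m\ge e^\sigma(1+I_2)^2$, then Lemma \ref{lem:main} finishes the proof. Otherwise
\begin{equation}\label{eq:corner}
e^{\omega(\sigma)}\max\{R,V\}\le m\le e^\sigma(1+I_2)^2 .
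\end{equation}
Let $\ell=\lceil\sigma R\rceil$ and $W=\sigma L_3$. By \eqref{eq:corner} and $L_3\le V$, we have $I_2\to\infty$ and $\ell W=o(L_2)$. Fix a large integer $\nu$. Implicit constants may depend on $\nu$.

\emph{Populations.} Let $P[c,\Lambda]$ be the law of a Gaussian pair with means $c$, variances $\Lambda^2$ and correlation $1-\Lambda^{-2}$. Its density is
\begin{equation}\label{eq:local}
\frac1{2\pi\sqrt{2\Lambda^2-1}}\exp\Big(-\frac{(x-y)^2}4-\frac{(x+y-2c)^2}{8\Lambda^2-4}\Big).
\end{equation}
Given $x$, the variable $y$ has mean $x-(x-c)/\Lambda^2$ and variance $2-\Lambda^{-2}$. For $j=1,2$ we rescale feature $j$ so that its law is $P[0,\Lambda_j^*]$, where $\Lambda_j^*=(1-\rho_j)^{-1/2}\asymp L_j$. We call these two coordinates the plane.

Cover the rectangle $|x_j|\le\nu\Lambda_j^*$ by a smallest grid of squares of side $\ell W$, and color it like a chessboard. Cut each white square into $\ell$ horizontal strips and each black square into $\ell$ vertical strips. Take the squares as the blocks and the strips as the nodes of an independent network. Since $g_j\asymp L_j/(\ell W)$, the hypothesis of Lemma \ref{lem:network} holds.

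For a strip $v$ with center $(c_1,c_2)$ and sides $\Lambda_1,\Lambda_2$, obtain $P_v$ from $P$ by replacing the first two factors by $P[c_j,\Lambda_j]$. Since $|c_j|=O(\Lambda_j^*)$ and $\Lambda_j=o(\Lambda_j^*)$, formula \eqref{eq:local} gives
\[
\frac{dP_v}{dP}(x,y)\le O\Big(\frac{L_1L_2}{\ell W^2}\Big)\exp\Big(-\sum_{j\le2}\frac{(x_j+y_j-2c_j)^2}{16\Lambda_j^2}\Big).
\]
These exponentials have a bounded sum over $v$. So $P\ge p\sum_vP_v+\frac12P$ for some $p\asymp\ell W^2/(L_1L_2)$.

Give the users $2,\dots,n$ independent types according to this decomposition, with one more type for the remainder. Call the users that come from $\frac12P$ reserves. The logarithm of the number of nodes is $O(R)=o(m)$. By a Chernoff bound, with high probability every node receives at least $n'=\lfloor np/2\rfloor\asymp m\ell W^2$ users. The first $n'$ of them form its population.

\emph{Each population hides extra records.} The canonical parameters of $P_v$ are $L_1'\asymp\ell W$, $L_2'\asymp W$ and $L_3,L_4,\dots$, and its value of $\sigma$ is $\sigma+o(1)$. The three ratios
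\[
\frac{n'}{L_1'L_2'V}\asymp\frac mV,\qquad\frac{n'}{L_1'^2}\asymp\frac m\ell,\qquad\frac{n'}{L_1'L_2'(1+\log L_2')^2}\asymp\frac m{\log^2W}
\]
are all $e^{\omega(\sigma)}$ by \eqref{eq:corner}. So Lemma \ref{lem:main} applies to $P_v$ with $n'+1$ users, and its bound is $o(1)$.

Say that $x$ is \emph{near} $v$ if $|x_j-c_j|\le2\Lambda_j$ for $j=1,2$. For such $x$, the conditional means and variances above show that $P(\cdot\mid x)$ and $P_v(\cdot\mid x)$ are within $o(1)$ in total variation. Consider the features of the population of $v$, together with the shuffled list of its records and one extra record. Say that $x$ is \emph{hidden by} $v$ if the law of these data changes by at most $\epsilon_n$ when the extra record is drawn from $P(\cdot\mid x)$ instead of the marginal of $P_v$. By the conditional form of Lemma \ref{lem:main} and Markov's inequality, we can choose $\epsilon_n\to0$ so that, for every position in the plane near $v$, the vector $x$ is hidden by $v$ with probability at least $1-\epsilon_n$ over its other coordinates.

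\emph{Connectors.} An edge of the network joins a horizontal strip and a vertical strip in adjacent squares. When extended, these strips cross in a $W\times W$ square that lies in the grid and is near both. Each crossing serves $O(1)$ edges. It contains in expectation $\Omega(mW^2)$ reserves whose features are hidden by all the endpoints of those edges. By another Chernoff bound, with high probability we can assign to every edge its own reserve, hidden by both endpoints. Call these users connectors. Their selection depends only on the network, the types and the features of the reserves.

\emph{Reduction to the network.} Let $\mathbb{P}_x$ be the law of $(X_2,\dots,X_n,\bB)$ under $\cH_1$ given $X_1=x$. By convexity, $\Delta\le\E\TV(\mathbb{P}_x,\mathbb{P}_{x'})$, where $x$ and $x'$ are independent feature vectors. With probability at least $1-8\Phi(-\nu)-o(1)$, they lie in strips $a$ and $b$ that hide them. Fix such $x$ and $x'$.

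Send the record of each connector to a uniformly random endpoint of its edge. Send the record of user $1$ to $a$ under $\mathbb{P}_x$, and to $b$ under $\mathbb{P}_{x'}$. The output of a node consists of the features of its population and a shuffled list of its own records and those sent to it. Give the adversary all outputs, the network, the types, the features of the connectors, and the features and records of all unused users. It can reconstruct its original observation from these.

Condition on everything given to the adversary except the outputs. If $F$ is the set of users whose records are sent to $v$, let $\mu_F$ be the law of the output of $v$. Given these sets, the outputs are independent. Replacing the extra records one at a time shows that $\mu_F$ is within $|F|\epsilon_n$ of a law that depends only on $|F|$. There are $O(1)$ possible sets $F$, so the laws $\mu_F$ with a given $|F|$ have a common part of mass $1-o(1)$. Therefore
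\[
\mu_F=(1-\eta)\mu'_{|F|}+\eta\mu''_F
\]
for probability measures $\mu'_{|F|},\mu''_F$ and a deterministic $\eta=o(1)$.

The outputs can thus be simulated from an experiment in which each node fails independently with probability $\eta$, a failed node reveals $F$, and a surviving node reveals only $|F|$. If $a$ and $b$ survive, the orientations revealed at failed nodes are independent of the hypothesis, and what remains is $S+\delta_a$ or $S+\delta_b$. Lemma \ref{lem:network} gives
\[
\limsup\Delta\le8\Phi(-\nu)+C\nu^{-1/2}.
\]
Let $\nu\to\infty$.
\end{proof}

\section{Alignment errors}

Lemma \ref{lem:twins} deduces the failure of alignment from the failure of membership testing. Lemma \ref{lem:switch} expresses $\chi_n$ through the laws of databases in which one user is duplicated.

\begin{lemma}\label{lem:twins}
For $1\le t<n$, every estimator finds the record of user $1$ with probability at most $\frac1{t+1}+2t\Delta_{n-t}$.
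\end{lemma}
\begin{proof}
Replace $Y_2,\dots,Y_{t+1}$ one at a time, first by independent records and then by fresh draws from $P(\cdot\mid X_1)$. Each replaced record is shuffled with those of users $t+2,\dots,n$. So each step changes the law of $(\bA,\bB,Y_1)$ by at most $\Delta_{n-t}$. In the end $Y_1$ is one of $t+1$ exchangeable records.
\end{proof}

Condition on $\bA$ and write $a=X_1$, $b=X_2$. Let $p_{ab}$ be the density of $\bB$ with respect to $\gamma^{\otimes n}$. It equals $1/n!$ times the permanent of the matrix $(K(X_i,y))_{i\in[n],\,y\in\bB}$. Define $p_{aa}$ and $p_{bb}$ in the same way, with both of the first two users having features $a$, or both having features $b$. Alexandrov's inequality for permanents of nonnegative matrices (see \cite{vl}) states that
\begin{equation}\label{eq:af}
p_{aa}\,p_{bb}\le p_{ab}^2 .
\end{equation}
The next lemma uses a switching argument familiar from the double dimer model; see for example \cite{qt}.

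\begin{lemma}\label{lem:switch}
We have $\chi_n=\frac12\,\E\int p_{aa}p_{bb}/p_{ab}\;d\gamma^{\otimes n}$.
\end{lemma}
\begin{proof}
Take two copies $a,a'$ of the first row and two copies $b,b'$ of the second. A term of $(n!)^2p_{aa}p_{bb}$ is a red matching that uses $a,a'$ and a blue matching that uses $b,b'$. Their union consists of cycles and two alternating paths, each of which joins one of $a,a'$ to one of $b,b'$. By the symmetry between $b$ and $b'$, half of the total weight has $a'$ joined to $b$.

Exchange the colors along that path. This is a weight-preserving bijection onto the pairs in which red uses $a,b$, blue uses $a',b'$, and $a'$ is joined to $b$. After the copies are identified, these are the pairs of matchings whose union has users $1$ and $2$ on one cycle. Given the databases, $M$ and $M'$ are independent posterior samples. So the conditional probability of this event is $p_{aa}p_{bb}/(2p_{ab}^2)$. Integrate against $p_{ab}$.
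\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycles}]
The hypothesis of Theorem \ref{thm:con} is unaffected when $n$ changes by a bounded factor. So the claim about estimators follows from Lemma \ref{lem:twins} and the symmetry between users.

By Lemma \ref{lem:switch}, \eqref{eq:af} and the Cauchy--Schwarz inequality,
\[
\tfrac12\Big(\E\int\min\{p_{aa},p_{bb}\}\Big)^2\le\chi_n\le\tfrac12 .
\]
Choose two disjoint groups of $\lfloor n/2\rfloor-1$ users among $3,\dots,n$. Given the features of one group, let $q_a$ be the density of its shuffled records together with one record from $P(\cdot\mid a)$, and let $\bar q=\E_aq_a$. Pointwise,
\[
\min\{q_a,q_b\}\ge\min\{q_a,\bar q\}\min\{q_b,\bar q\}/\bar q .
\]
Since $a$ and $b$ are independent, Jensen's inequality gives $\E\int\min\{q_a,q_b\}\ge(1-\Delta_{\lfloor n/2\rfloor})^2$. Coupling the two groups independently and using Jensen's inequality again gives $\E\int\min\{p_{aa},p_{bb}\}\ge(1-\Delta_{\lfloor n/2\rfloor})^4$. Hence
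\[
\tfrac12(1-\Delta_{\lfloor n/2\rfloor})^8\le\chi_n\le\tfrac12,
\]
and $\chi_n\to1/2$ under the hypothesis of Theorem \ref{thm:con}.

Under the hypothesis of Theorem \ref{thm:ach}, let $\mathcal{R}$ be the acceptance region of the test in Section \ref{sec:ach}. Under $p_{bb}$ the record $Y_1$ is replaced by a record that has law $\gamma$ and is independent of $X_1$. So both $\E\,p_{ab}(\mathcal{R}^c)$ and $\E\,p_{bb}(\mathcal{R})$ vanish. By \eqref{eq:af}, the integrand in Lemma \ref{lem:switch} is at most $\min\{p_{ab},\sqrt{p_{aa}p_{bb}}\}$. Thus $2\chi_n\le\E\,p_{ab}(\mathcal{R}^c)+\E\sqrt{p_{bb}(\mathcal{R})}\to0$.
\end{proof}

\appendix

\section{A path for the remaining features}\label{app:bulk}

We prove Lemma \ref{lem:bulk}. In this appendix all vectors, and the law $P$, are restricted to the features $j\ge4$. Let $I_*=\sum_{j\ge4}I_j$ and $\kappa=\sigma^{9/8}$. Since $\log H\ge I_*-O(\sigma)$ and $I_*\ge(\sigma^2-3)/2$, for large $n$ we have
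\begin{equation}\label{eq:H}
H\ge e^{I_*-\kappa}\ge1 .
\end{equation}

The path is the sum of a slow part and a fast part. The slow part carries the strongly correlated features across the population. The fast part supplies the randomness of the individual steps. It uses slightly reduced correlations, which leaves enough room to require that every step be typical.

\paragraph{Decomposition}
Let $\mathcal{S}=\{j\ge4:1-\rho_j\le\sigma^{-6}\}$, so that $|\mathcal{S}|\le2\sigma^2$. We write $\|\cdot\|$ for the Euclidean norm of the coordinates in $\mathcal{S}$. Put
\[
(\lambda_j,v_j)=\big(1-\sigma^{-2},\ \sigma^2(1-\rho_j)\big)\quad\text{for }j\in\mathcal{S},\qquad(\lambda_j,v_j)=(\rho_j,1)\quad\text{otherwise},
\]
and let $Z(c,u)_j=\sqrt{1-v_j}\,c_j+\sqrt{v_j}\,u_j$. Only the coordinates of $c$ in $\mathcal{S}$ matter. Let $P_\lambda$, $K_\lambda$ and $I_\lambda$ be the pair law, likelihood ratio and mutual information for the correlations $\lambda$. Then $\sigma^2/4\le I_\lambda=O(\sigma^2\log\sigma)$.

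If $c\sim\gamma$ and $(u,u')\sim P_\lambda$ are independent, a covariance computation shows that $(Z(c,u),Z(c,u'))\sim P$. Let $g(w\mid c)$ be the conditional density of this pair with respect to $P$. Then
\begin{equation}\label{eq:average}
\int g(w\mid c)\,\gamma(dc)=1\quad\text{for every }w .
\end{equation}

\paragraph{The slow part}
Let $\cA$ be the set of $a\in\mathbb{R}^{\mathcal{S}}$ for which every partial sum of the terms $a_j^2-1$ is at most $\kappa/4$ in absolute value. By Kolmogorov's inequality, $\gamma(\cA)\to1$. Given $c_0,c_N\in\cA$, let $c_D,c_{2D},\dots,c_{N-D}$ be independent with law $\gamma(\cdot\mid\cA)$. Move between consecutive values one coordinate at a time, in order, interpolating each coordinate linearly over a time $D/|\mathcal{S}|$. This defines $c_k$ for all $k$.

The bound on partial sums and convexity give the first of the following estimates. The second holds because $|a_j|\le\sigma$ on $\cA$:
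\begin{equation}\label{eq:slow}
\|c_k\|^2\le|\mathcal{S}|+\kappa,\qquad\|c_{k+1}-c_k\|\le4\sigma^3/D .
\end{equation}
For $D\le k\le N-D$, the vector $c_k$ has density at most $2$ with respect to $\gamma$. Indeed, without the conditioning on $\cA$ its coordinates would be independent centered normals, one with variance in $[\frac12,1]$ and the others with variance $1$.

\paragraph{The fast part}
Let $\delta=\sigma^{-3/4}$ and $\tilde\lambda_j=\lambda_j-\delta\lambda_j(1-\lambda_j)$. Call a pair $(u,u')$ \emph{good} if
\begin{gather*}
\big|\|u\|^2-|\mathcal{S}|\big|\le\kappa,\quad\big|\|u'\|^2-|\mathcal{S}|\big|\le\kappa,\quad\|u-u'\|\le3,\quad\big|\|u\|^2-\|u'\|^2\big|\le\sqrt\sigma,\\
\log K_{\tilde\lambda}(u,u')\le I_\lambda-2\kappa,\qquad\log(K_{\tilde\lambda}/K_\lambda)(u,u')\le\sigma^{3/4}.
\end{gather*}
We check that under $P_{\tilde\lambda}$ each condition has a margin of $\Omega(\sigma^{1/8})$ standard deviations.
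\begin{itemize}
\item $\|u\|^2$ and $\|u'\|^2$ have mean $|\mathcal{S}|$ and variance at most $4\sigma^2$. Their difference has variance $O(1)$.
\item $\|u-u'\|^2$ has mean at most $5$ and variance $O(\sigma^{-2})$.
\item $\log K_{\tilde\lambda}$ has variance at most $\sigma^2$ and mean $I_{\tilde\lambda}$, where
\[
I_\lambda-I_{\tilde\lambda}=\sum_j\int_{\tilde\lambda_j}^{\lambda_j}\frac{t\,dt}{1-t^2}\ge\frac\delta8\sum_j\lambda_j^2\ge\frac{\sigma^{5/4}}{16}.
\]
\item The variances of the independent variables $u_j\pm u_j'$ under $P_{\tilde\lambda}$ and $P_\lambda$ have ratios within $\delta\lambda_j$ of $1$. So $\log(K_{\tilde\lambda}/K_\lambda)$ has mean and variance $O(\delta^2\sigma^2)=O(\sqrt\sigma)$.
\end{itemize}
A quadratic polynomial in Gaussian variables deviates by $t$ standard deviations with probability $e^{-\Omega(t)}$ as $t\to\infty$ \cite[Theorem 6.7]{janson}. So a pair from $P_{\tilde\lambda}$ fails to be good with probability $\exp(-\Omega(\sigma^{1/8}))=o(1/\tau)$.

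Let $\bar K=K_{\tilde\lambda}\ind{\text{good}}$. This is a symmetric sub-Markov kernel with respect to $\gamma$, bounded by $G=e^{I_\lambda-2\kappa}\ge1$. Write $\bar K^{(t)}$ for its $t$-fold composition. The $\tau$-fold composition of $K_{\tilde\lambda}$ has correlations $\tilde\lambda_j^\tau$, and
\[
\sum_j\tilde\lambda_j^{2\tau}\le\sigma^2(1-\sigma^{-6})^{2\tau-2}\to0 .
\]
Pinsker's inequality and a union bound now give $\|\bar K^{(\tau)}-1\|_{L^1(\gamma\otimes\gamma)}\to0$. So the set
\[
\cC=\big\{u:\|\bar K^{(\tau)}(u,\cdot)-1\|_{L^1(\gamma)}\le\tfrac18\big\}
\]
has measure $1-o(1)$. For $u\in\cC$ we have $\bar K^{(\tau)}(u,\cdot)\ge1/2$ on a set of measure at least $3/4$. Hence $\bar K^{(2\tau)}\ge1/8$ on $\cC\times\cC$.

Given $u_0,u_N\in\cC$, let $u_{2\tau},u_{4\tau},\dots,u_{N-2\tau}$ be independent with law $\gamma(\cdot\mid\cC)$. These points divide $[0,N]$ into \emph{segments}. Fill in each segment independently, with density proportional to $\prod_k\bar K(u_k,u_{k+1})$ with respect to $\gamma^{\otimes(2\tau-1)}$. The normalizing factor is at most $8$, and every step is good.

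\paragraph{The path}
The boundary data are $c_0,c_N,u_N\sim\gamma$ and $(u_{-1},u_0)\sim P_\lambda$, all independent. The part $\Omega_1$ omits $u_N$, and $\Omega_0$ omits $u_0$. Put $x=Z(c_0,u_{-1})$ and $z_k=Z(c_k,u_k)$, where the slow and fast parts are filled in independently. Define
\[
\iota=\log K_\lambda(u_{-1},u_0)+I_*-I_\lambda+\tfrac12\big(\|c_0\|^2-\|u_0\|^2\big).
\]
Let $\cE$ be the event that $c_0,c_N\in\cA$, $u_0,u_N\in\cC$ and $\iota\le\log H$. By \eqref{eq:llr}, $\iota-I_*$ is distributed as a sum of independent products of two standard normals, with coefficient $1$ for $j\in\mathcal{S}$ and $\rho_j$ otherwise. Its variance is $\sigma^2+O(1)$. The central limit theorem gives the claimed bound on $\Pr[\cE^c]$.

\paragraph{The cost of one step}
Let $c,c'$ be consecutive values of the slow part, let $(u,u')$ be good, and let $w=(z,z')=(Z(c,u),Z(c',u'))$. Write $z'=Z(c,u'')$. By \eqref{eq:slow} and $v_j\ge\sigma^2/(2L_3^2)$ on $\mathcal{S}$, we have $\|u''-u'\|=O(\sigma^{-8})$. So by \eqref{eq:density}, the Lebesgue density of $P_\lambda$ at $(u,u')$ is within a constant factor of its value at $(u,u'')$. Also $\bar K\lesssim K_\lambda$. Therefore the image of the measure $\bar K\,d(\gamma\otimes\gamma)$ under $(u,u')\mapsto w$ has density
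\begin{equation}\label{eq:step}
\lesssim g(w\mid c)\,\ind{(u,u')\text{ is good}}
\end{equation}
with respect to $P$.

Since $v_j(1-\lambda_j)=1-\rho_j$, the difference terms in \eqref{eq:density} cancel in $g$, and
\[
\log g(w\mid c)=\sum_{j\in\mathcal{S}}\Big[\log\frac{s_j}{v_j(1-\lambda_j^2)^{1/2}}+\frac{(z_j+z_j')^2}{4(1+\rho_j)}-\frac{(u_j+u_j'')^2}{4(1+\lambda_j)}\Big].
\]
The logarithms sum to $I_*-I_\lambda+\sum_{j\in\mathcal{S}}\log\frac{1+\rho_j}{1+\lambda_j}=I_*-I_\lambda+O(1)$. As $v_j\le\sigma^{-4}$ on $\mathcal{S}$, we have $\|z+z'-2c\|=O(1/\sigma)$. For a good pair, $\|u+u''\|^2=4\|u\|^2+O(\sqrt\sigma)$. Hence
\begin{equation}\label{eq:g}
\log g(w\mid c)=I_*-I_\lambda+\tfrac12\big(\|c\|^2-\|u\|^2\big)+O(\sqrt\sigma)\le I_*-I_\lambda+\kappa+O(\sqrt\sigma).
\end{equation}

\paragraph{The profile}
Fix $e$ and $T$, with $|T|=t$, and condition on $\Omega_e$. For $e=1$, the value $u_0$ is fixed and $u_N$ has density at most $1$ with respect to $\gamma$. For $e=0$, the value $u_N$ is fixed and, on $\cE$, $u_0$ has density at most
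\[
f(u_0)=K_\lambda(u_{-1},u_0)\ind{\iota\le\log H},\qquad\text{where }\int f\,d\gamma\le1 .
\]

Mark the first segment, the last segment, and each segment that contains a step $k\in T$. Unmarked segments integrate to $1$. So the joint density of the fast part on the marked segments is at most $32^{t+2}$ times the product of $\bar K$ over their steps, times $f(u_0)$ if $e=0$.

The steps in $T$ divide the rest of $[0,N]$ into $t+1$ \emph{stretches}. Integrate out all variables other than $(u_k,u_{k+1})_{k\in T}$. A nonempty stretch contributes at most $G$, because $\bar K$ is sub-Markov and bounded by $G$. A stretch of length greater than $4\tau$ contains an unmarked segment. It then splits into two pieces with free ends, and contributes at most $1$. An empty last stretch contributes at most $1$. The first stretch is empty only if $k_1=0$, and then it contributes $f(u_0)$.

Assign each stretch other than the last to the step that follows it. The last stretch may leave one extra factor $G$. If $t\ge I_\lambda$, this factor is at most $e^t$. If $t<I_\lambda$, then $(4\tau+1)(t+1)\le D<N$. In that case, if the last stretch has length at most $4\tau$, there is a last index $i$ for which the stretch before $k_i$ is longer than $4\tau$, and it satisfies $N-k_i\le D$. We assign the extra factor to this $i$, which has $r_i\le D$ and has no factor $G$ yet. In every case, each step carries at most one factor $G$, and a step with $r_i>2D$ carries none.

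Now condition on the slow part and apply \eqref{eq:step}. The density of $(w_k)_{k\in T}$ is bounded by a product with one factor for each $i$.
\begin{itemize}
\item If $k_i=0$, the factor is $\lesssim f(u_0)g(w_0\mid c_0)$ on good pairs. By \eqref{eq:g} and the definition of $\iota$, this is $\lesssim H$.
\item If $k_i>0$ and $r_i\le2D$, the factor is $\lesssim G\,g(w_{k_i}\mid c_{k_i})$ on good pairs. By \eqref{eq:g} and \eqref{eq:H}, this is $\lesssim e^{I_*-\kappa}\le H$.
\item If $r_i>2D$, the factor is $\lesssim g(w_{k_i}\mid c_{k_i})$.
\end{itemize}
The vectors $c_{k_i}$ in the third case depend on disjoint pairs among $c_D,\dots,c_{N-D}$. They are therefore independent, with densities at most $2$. By \eqref{eq:average}, averaging over them replaces each factor $g$ by at most $2$. This proves Lemma \ref{lem:bulk}. \qed

\section{Additional lemmas}\label{app:network}

We prove Lemma \ref{lem:network} by solving a synchronization problem of the kind studied in \cite{ammss}. The link is the next lemma. It is an instance of the complementarity between hiding one variable and estimating its conjugate, which is familiar in quantum information \cite{renes}.

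\begin{lemma}\label{lem:dual}
Let $S$ be the in-degree vector of a uniformly random orientation of a finite multigraph without loops. Give the nodes independent uniform angles $\theta_v$. For each edge $uv$, observe $\omega_{uv}=-\omega_{vu}=\theta_u-\theta_v+\xi_{uv}$ modulo $2\pi$, where the $\xi_{uv}$ are independent with density $(1+\cos\xi)/(2\pi)$. If some estimator of $\theta_a-\theta_b$ from $\omega$ has mean square error $\epsilon$ on the circle, then $\TV(S+\delta_a,S+\delta_b)\le\sqrt\epsilon$.
\end{lemma}
\begin{proof}
With respect to the uniform measure, the density of $(\theta,\omega)$ is
\[
\prod_{uv}\tfrac12\big|e^{i\theta_u}+e^{i(\theta_v+\omega_{uv})}\big|^2=\Big|\sum_se^{i\langle\theta,s\rangle}F_s(\omega)\Big|^2 .
\]
Here $F_s$ has one Fourier term for each orientation with in-degree vector $s$, so $\int|F_s|^2=\Pr[S=s]$. Let $\hat\theta(\omega)$ be the estimator. Integrating over $\theta$ and applying the Cauchy--Schwarz inequality gives
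\[
1-\frac\epsilon2\le\big|\E e^{i(\theta_a-\theta_b-\hat\theta)}\big|\le\sum_s\int|F_s||F_{s+\delta_a-\delta_b}|\le\sum_s\sqrt{\Pr[S=s]\Pr[S=s+\delta_a-\delta_b]}.
\]
The last sum is the Bhattacharyya coefficient $\mathrm{BC}$ of the two laws, and $\TV^2\le2(1-\mathrm{BC})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:network}]
By Lemma \ref{lem:dual} and Jensen's inequality, it suffices to estimate $\theta_a-\theta_b$ on the surviving multigraph with mean square error $O(1/\nu)+o(1)$. Implicit constants in this proof are absolute. Split the matchings between each pair of adjacent blocks into two batches of $\nu$.

For a choice of angles $\phi$ and adjacent blocks $\cB,\cB'$, define
\[
z_{\cB}=\frac1\ell\sum_{u\in\cB}e^{i(\theta_u-\phi_u)},\qquad\zeta_{\cB\cB'}=\frac1{\nu\ell}\sum_{uv}e^{i(\omega_{uv}-\phi_u+\phi_v)}.
\]
The sums run over surviving nodes and over the surviving edges of one batch from $\cB$ to $\cB'$. Fix $\theta$, $\phi$ and the failures. Since $\E e^{i\xi}=1/2$, the mean of $\zeta_{\cB\cB'}$ is $\frac12z_{\cB}\bar z_{\cB'}$. Exposing the edges and their noises one at a time, the Azuma--Hoeffding inequality gives
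\begin{equation}\label{eq:azuma}
\Pr\big[|\zeta_{\cB\cB'}-\tfrac12z_{\cB}\bar z_{\cB'}|>t\big]\le4e^{-c\nu\ell t^2}
\end{equation}
for an absolute constant $c>0$.

\emph{Within blocks.} For each block $\cB$ fix a neighbor $\cB'$. Using the first batch, maximize $|\zeta_{\cB\cB'}|$ over the $16^\ell$ choices of $\phi$ on $\cB\cup\cB'$ with values in multiples of $\pi/2$. Break ties uniformly, and keep the values on $\cB$.

For large $\nu$, with probability $1-e^{-\Omega(\ell)}$, at least $0.9\ell$ nodes survive in each of the two blocks and the deviation in \eqref{eq:azuma} is at most $1/20$ for all these choices. Rounding $\theta$ then gives a choice with $\frac12|z_{\cB}z_{\cB'}|\ge1/5$. So the maximizer has $|z_{\cB}|\ge1/5$. From now on $\phi$ denotes the values kept, and $\vartheta_{\cB}=\arg z_{\cB}$.

\emph{Between blocks.} For an oriented grid edge $f=\cB\cB'$, compute $\zeta_f$ from the second batch and write
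\[
\arg\zeta_f=\vartheta_{\cB}-\vartheta_{\cB'}+\eta_f\pmod{2\pi},\qquad|\eta_f|<\pi .
\]
Put $\eta_f=0$ if this does not define it. By \eqref{eq:azuma}, $\E\eta_f^2=O(1/\ell)$. Changing the signs of all angles shows that $\E\eta_f=0$. Each $\eta_f$ depends only on randomness in the blocks within distance one of $f$, so it is correlated with only $O(1)$ others. Since $\ell=\omega(\log(g_1g_2))$, with high probability every $|z_{\cB}|$ is at least $1/5$, and every $\eta_f$ satisfies the displayed relation with $|\eta_f|<\pi/4$.

On that event, the sum of $\eta$ around each unit square of the grid is known exactly. It is known modulo $2\pi$ from the $\zeta_f$, and it is smaller than $\pi$ in absolute value. Hence $\langle\psi,\eta\rangle$ is known for every real flow $\psi$ without divergence, since such a flow is a real combination of the boundaries of unit squares.

Let $\cB_a$ and $\cB_b$ be neighbors of the blocks of $a$ and $b$. Let $\psi_0$ be the unit flow along some route from $\cB_a$ to $\cB_b$, and let $\psi_1$ be the unit electrical current between them. Sum $\arg\zeta_f$ along the route and subtract $\langle\psi_0-\psi_1,\eta\rangle$. The result is
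\[
\vartheta_{\cB_a}-\vartheta_{\cB_b}+\langle\psi_1,\eta\rangle\pmod{2\pi}.
\]
The energy $\sum_f\psi_1(f)^2$ is an effective resistance in the grid. It is $O(g_1/g_2+g_2/g_1+\log(g_1g_2))$ by Thomson's principle \cite[Chapter 2]{lp}: spread the flow over a square of side $\min\{g_1,g_2\}$ at each terminal, at logarithmic cost, and carry it in parallel along the long direction. So $\E\langle\psi_1,\eta\rangle^2=o(1)$.

\emph{The terminals.} In the second batch, node $a$ has $\nu$ edges to independent uniform nodes $v\in\cB_a$. The average of $e^{i(\omega_{av}+\phi_v)}\ind{v\text{ survives}}$ over these edges has conditional mean $\frac12e^{i\theta_a}\bar z_{\cB_a}$ and variance at most $1/\nu$. When $|z_{\cB_a}|\ge1/5$, its argument estimates $\theta_a-\vartheta_{\cB_a}$ with mean square error $O(1/\nu)$. The same holds at $b$. Combining the three estimates gives the required estimator of $\theta_a-\theta_b$.
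\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{dck} O.~E. Dai, D.~Cullina, and N.~Kiyavash, ``Database alignment with Gaussian features,'' in \emph{AISTATS}, 2019. arXiv:1903.01422.
\bibitem{cmk} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' in \emph{IEEE ISIT}, 2018.
\bibitem{homer} N.~Homer et al., ``Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays,'' \emph{PLoS Genetics}, vol.~4, 2008.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{dck23} O.~E. Dai, D.~Cullina, and N.~Kiyavash, ``Gaussian database alignment and Gaussian planted matching,'' arXiv:2307.02459, 2023.
\bibitem{knw} D.~Kunisky and J.~Niles-Weed, ``Strong recovery of geometric planted matchings,'' in \emph{SODA}, 2022.
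\bibitem{wwxy} H.~Wang, Y.~Wu, J.~Xu, and I.~Yolou, ``Random graph matching in geometric models: the case of complete graphs,'' in \emph{COLT}, 2022.
\bibitem{fwy} Z.~Fan, T.~L.~H. Wee, and K.~Y. Yang, ``Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit,'' arXiv:2603.08542, 2026.
\bibitem{yg} M.~H.~A. Yarandi and L.~Ganassali, ``Sharp statistical thresholds for attributed Gaussian graph matching,'' arXiv:2603.23305, 2026.
\bibitem{wyfm} T.~L.~H. Wee, K.~Y. Yang, Z.~Fan, and C.~Mao, ``Geometric planted matchings in high dimensions: The power of multiple views,'' arXiv:2607.09026, 2026.
\bibitem{jwx} S.~Jiao, Y.~Wu, and J.~Xu, ``The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions,'' arXiv:2503.14619, 2025.
\bibitem{hv} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
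\bibitem{bbgn} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, ``The privacy blanket of the shuffle model,'' in \emph{CRYPTO}, 2019.
\bibitem{fmt} V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{FOCS}, 2021.
\bibitem{tl} S.~Takagi and S.~P. Liew, ``Analysis of shuffling beyond pure local differential privacy,'' arXiv:2601.19154, 2026.
\bibitem{hnw} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, version of September 2024.
\bibitem{hs} A.~E. Holroyd and T.~Soo, ``Insertion and deletion tolerance of point processes,'' \emph{Electron. J. Probab.}, vol.~18, 2013.
\bibitem{ps} Y.~Peres and A.~Sly, ``Rigidity and tolerance for perturbed lattices,'' arXiv:1409.4490, 2014.
\bibitem{bpp} I.~Benjamini, R.~Pemantle, and Y.~Peres, ``Unpredictable paths and percolation,'' \emph{Ann. Probab.}, vol.~26, 1998.
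\bibitem{hm} O.~H\"aggstr\"om and E.~Mossel, ``Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions,'' \emph{Ann. Probab.}, vol.~26, 1998.
\bibitem{achz} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, 2008.
\bibitem{vl} J.~H. van Lint, ``Notes on Egoritsjev's proof of the van der Waerden conjecture,'' \emph{Linear Algebra Appl.}, vol.~39, 1981.
\bibitem{qt} A.~Quitmann and L.~Taggi, ``Macroscopic loops in the $3d$ double-dimer model,'' \emph{Electron. Commun. Probab.}, vol.~28, 2023.
\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{ammss} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava, ``Group synchronization on grids,'' \emph{Math. Stat. Learn.}, vol.~1, 2018.
\bibitem{renes} J.~M. Renes, ``Duality of privacy amplification against quantum adversaries and data compression with quantum side information,'' \emph{Proc. R. Soc. A}, vol.~467, 2011.
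\bibitem{lp} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\end{thebibliography}

\end{document}
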